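# Random sampling of bandlimited graph signals: a proof by entrywise comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sampling theorem of Puy, Tremblay, Gribonval and Vandergheynst, according to which $3\delta^{-2}\nu^2\log(2k/\epsilon)$ random nodes stably embed all $k$-bandlimited signals on a graph, where $\nu$ is the graph weighted coherence. The original proof invokes the matrix Chernoff inequality and, through it, Lieb's concavity theorem. We use instead the fact that each sample contributes a matrix of rank one. In a suitable basis, the effect of one sample can then be bounded by comparing two nonnegative matrices entry by entry. The proof quotes no trace inequality and no concentration inequality beyond Markov's. It treats both sides of the embedding at once and gives exactly the original sampling condition.

## 1. Introduction

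A signal on a graph assigns a number to each node. A common model of smoothness requires it to be a combination of the first $k$ eigenvectors of the Laplacian [2]. Such a signal has only $k$ degrees of freedom, so one hopes to determine it from few of its values. Puy *et al.* [1] showed that these values can be read at random nodes, and that $O(k\log k)$ nodes suffice under a well-chosen distribution. Their main theorem is a restricted isometry property, from which they derive the guarantees for their decoders.

The theorem amounts to the concentration of a sum of independent rank-one matrices, a subject that goes back to Rudelson [3]. Three methods are commonly used to obtain explicit tail bounds. Ahlswede and Winter [4], and later Oliveira [5], rely on the Golden–Thompson inequality. Tropp [6] relies on Lieb's concavity theorem [7]. This is the method behind [1], and it is still the one presented in the recent survey [8]. Mackey *et al.* [9] combine exchangeable pairs with a mean value trace inequality. All three methods are designed for summands of arbitrary rank.

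### 1.1. Main contributions

We prove the main theorem of [1], with its hypotheses and constants unchanged, without any of these tools. The argument rests on one observation: if $0\le A\le B$ *entrywise*, then $e^A\le e^B$ entrywise, because the exponential series has positive coefficients. The corresponding statement for the semidefinite order is false, which is one of the obstacles in matrix concentration. For a rank-one update, however, a change of basis makes the entrywise order available.

Two ingredients are borrowed. Following the expected trace exponential one sample at a time is the scheme of Ahlswede and Winter [4]. The change of basis, together with the shift that makes all entries nonnegative, was used by Katsnelson [10] to prove the rank-one case of the Bessis–Moussa–Villani conjecture by way of the Lie product formula. Our contribution is to notice that, in this basis, a direct comparison of entries already gives the estimate that the sampling theorem needs. We are not aware of an earlier proof along these lines.

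### 1.2. Notations and definitions

We write $\|\cdot\|_2$ for the Euclidean norm, $I$ for the identity matrix, $\boldsymbol\delta_i$ for the $i$th standard basis vector of $\mathbb R^n$, and $e^A=\sum_{q\ge0}A^q/q!$. If $A$ is symmetric, $\operatorname{tr}e^A$ is the sum of the exponentials of its eigenvalues. **Inequalities between matrices are always entrywise.**

Let $L$ be a symmetric Laplacian of a graph with $n$ nodes. The columns of $U_k\in\mathbb R^{n\times k}$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$.

**Definition 1.1.** The *$k$-bandlimited signals* are the elements of $\operatorname{span}(U_k)$.

The only property of $U_k$ used in the proofs is $U_k^\top U_k=I$.

### 1.3. Outline

Section 2 states the theorem and the lemma behind it, and compares the argument with earlier ones. Section 3 concludes. Appendix A contains the whole proof of the main theorem. Appendix B extends it to uniform sampling without replacement.

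## 2. Sampling bandlimited signals

We first recall the setting and the theorem of [1]. We then isolate the one deterministic estimate on which our proof depends.

### 2.1. The sampling model

Fix a probability vector $p\in\mathbb R^n$ with positive entries, and put $P=\operatorname{diag}(p)$. Draw nodes $\omega_1,\dots,\omega_m$ independently with law $p$. The sampling matrix $M\in\mathbb R^{m\times n}$ is defined by $(Mx)_j=x_{\omega_j}$.

### 2.2. Random samples give a stable embedding

A bandlimited signal of unit norm can be as large as $\|U_k^\top\boldsymbol\delta_i\|_2$ at node $i$. Sampling is difficult when this number is large at a node that is rarely drawn. The following quantity measures the worst such mismatch.

**Definition 2.1** (Graph weighted coherence [1]).
$$
\nu:=\max_{1\le i\le n}\ p_i^{-1/2}\,\|U_k^\top\boldsymbol\delta_i\|_2 .
$$

**Theorem 2.2** (Restricted isometry property [1, Theorem 2.2]). *Let $\delta,\epsilon\in(0,1)$ and suppose that*
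$$
m\ \ge\ \frac{3}{\delta^2}\,\nu^2\,\log\frac{2k}{\epsilon}. \tag{1}
$$
*Then, with probability at least $1-\epsilon$,*
$$
(1-\delta)\|x\|_2^2\ \le\ \frac1m\,\|MP^{-1/2}x\|_2^2\ \le\ (1+\delta)\|x\|_2^2
\qquad\text{for all }x\in\operatorname{span}(U_k). \tag{2}
$$

*Proof.* See Appendix A. ∎

As observed in [1], the choice $p_i^*=\|U_k^\top\boldsymbol\delta_i\|_2^2/k$ gives $\nu^2=k$, and hence a sample of size $O(k\log k)$. Nodes with $p_i^*=0$ can be discarded, since every bandlimited signal vanishes there.

### 2.3. The effect of one sample

Consider first a graph with $k$ connected components and its combinatorial Laplacian, sampled according to $p^*$. Bandlimited signals are constant on each component, and (2) says that every component is visited about $m/k$ times. To prove this, one can follow the sum $\sum_l e^{\theta N_l}$, where $N_l$ counts the visits to component $l$. A new visit to that component changes the sum by $(e^\theta-1)e^{\theta N_l}$.

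On a general graph, the counts are replaced by a symmetric matrix, and a visit adds a rank-one matrix that need not commute with it. The same formula survives as an upper bound.

**Lemma 2.3.** *Let $H\in\mathbb R^{k\times k}$ be symmetric and let $v\in\mathbb R^k$ satisfy $\|v\|_2\le1$. For every $\theta\in\mathbb R$,*
$$
\operatorname{tr}e^{H+\theta vv^\top}\ \le\ \operatorname{tr}e^{H}+(e^\theta-1)\,v^\top e^{H}v. \tag{3}
$$

*Proof.* See Appendix A. ∎

Three comments explain how the lemma is used.

- First, the right-hand side is affine in $vv^\top$, so it is immediate to average over a random node.
- Second, $\theta$ may have either sign, so one computation gives both inequalities in (2).
- Third, nothing is lost in the constants. Equality holds in (3) in the example above. Moreover, the choices $\theta=\log(1\pm\delta)$ in the resulting estimate (4) below give, by Markov's inequality, exactly the two Chernoff tail bounds that [1] takes from [6].

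Inequality (3) is not new as a statement, since it follows from the Golden–Thompson inequality. The simplification lies in its proof. The table lists what each route must establish, beyond basic linear algebra and calculus, before it reaches the final application of Markov's inequality.

| Route | Ingredients |
|---|---|
| Matrix Chernoff [1, 6] | Lieb's concavity theorem, operator monotonicity of the logarithm, monotonicity of the trace exponential, and a semidefinite bound on the exponential of one summand |
| Golden–Thompson [4, 5, 11] | The Lie product formula, the inequality $\operatorname{tr}(XY)^{2^q}\le\operatorname{tr}(X^{2^q}Y^{2^q})$ for positive definite matrices (an induction based on Cauchy–Schwarz), and a semidefinite bound on the exponential of one summand |
| Exchangeable pairs [9, Theorem 4.1] | A Stein pair and its identity, the generalised Klein inequality, the mean value trace inequality, a conditional variance bound, and a differential inequality for each sign of $\theta$ |
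| Appendix A | One change of basis, one entrywise comparison, and one integration |

There are also elementary moment methods, but their stated results do not give Theorem 2.2. Tropp [12] estimates the expected norm of a sum rather than its tails. Boedihardjo [13] bounds positive moments, which control the upper side of (2) only.

### 2.4. Sampling without repeated nodes

The second embedding theorem of [1] also follows, through a classical coupling.

**Theorem 2.4** ([1, Theorem 2.4]). *If $p$ is uniform and $m\le n$, Theorem 2.2 remains true when the $m$ nodes are drawn uniformly without replacement.*

*Proof.* See Appendix B. ∎

## 3. Conclusion and perspectives

The restricted isometry property of [1] follows from the entrywise monotonicity of the exponential on nonnegative matrices. The graph enters only through the orthonormality of the columns of $U_k$. The same proof therefore covers row sampling of any matrix with orthonormal columns, including leverage score sampling.

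Our argument does not claim the generality of [6] or [9]. The change of basis uses the fact that a sample has rank one, and the iteration uses the fact that its mean is a multiple of the identity. It would be interesting to find an equally short argument for independent samples with different, non-commuting means.

## Appendix A - Proof of the main theorem

**Proof of Lemma 2.3.** We may assume that $v\ne0$. Put $w_1=v/\|v\|_2$. Choose an orthonormal basis $w_2,\dots,w_k$ of $v^\perp$ that diagonalises the quadratic form of $H$ restricted to $v^\perp$, and choose the signs so that $w_1^\top Hw_j\ge0$ for $j\ge2$. Both sides of (3) are invariant under an orthogonal change of basis, so we work in the basis $w_1,\dots,w_k$. In it, the off-diagonal entries of $H$ are nonnegative and $v=(\|v\|_2,0,\dots,0)^\top$. In particular, $0\le vv^\top\le I$ entrywise.

Let $s\le t$, and take $c$ so large that all entries of $B:=H+s\,vv^\top+cI$ are nonnegative. Then
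$$
0\ \le\ B+(t-s)\,vv^\top\ \le\ B+(t-s)\,I .
$$
An entrywise inequality between nonnegative matrices passes to their powers, and hence to their exponentials. Cancelling the factor $e^c$ gives
$$
e^{H+t\,vv^\top}\ \le\ e^{t-s}\,e^{H+s\,vv^\top}.
$$
Comparing the $(1,1)$ entries shows that $g(t):=e^{-t}\,v^\top e^{H+t\,vv^\top}v$ is nonincreasing on $\mathbb R$.

Differentiating the exponential series term by term and using the cyclicity of the trace, we get $\frac{d}{dt}\operatorname{tr}e^{H+t\,vv^\top}=v^\top e^{H+t\,vv^\top}v=e^tg(t)$. Therefore
$$
\operatorname{tr}e^{H+\theta vv^\top}-\operatorname{tr}e^H
=\int_0^\theta e^tg(t)\,dt
\ \le\ \int_0^\theta e^tg(0)\,dt
=(e^\theta-1)\,v^\top e^Hv .
$$
The inequality also holds for $\theta<0$, because then $g\ge g(0)$ on $[\theta,0]$ and the integrals run backwards. ∎

**Proof of Theorem 2.2.** Define
$$
v_j:=\frac{U_k^\top\boldsymbol\delta_{\omega_j}}{\nu\sqrt{p_{\omega_j}}},\qquad
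S_j:=\sum_{l=1}^j v_lv_l^\top,\qquad
\mu:=\frac m{\nu^2},\qquad
Z:=S_m-\mu I .
$$
The vectors $v_j$ are independent, they satisfy $\|v_j\|_2\le1$ by the definition of $\nu$, and
$$
\mathbb E\,v_jv_j^\top=\nu^{-2}\sum_{i=1}^nU_k^\top\boldsymbol\delta_i\boldsymbol\delta_i^\top U_k=\nu^{-2}I .
$$
For $x=U_k\alpha$ we have $\|x\|_2=\|\alpha\|_2$ and $\frac1m\|MP^{-1/2}x\|_2^2=\alpha^\top S_m\alpha/\mu$. Thus (2) holds exactly when all eigenvalues of $Z$ lie in $[-\delta\mu,\delta\mu]$.

Apply Lemma 2.3 with $H=\theta S_{j-1}$ and $v=v_j$. Since $v_j$ is independent of $S_{j-1}$, the conditional mean of $v_j^\top e^Hv_j$ is $\nu^{-2}\operatorname{tr}e^H$. Hence
$$
\mathbb E\operatorname{tr}e^{\theta S_j}
\ \le\ \Big(1+\frac{e^\theta-1}{\nu^2}\Big)\,\mathbb E\operatorname{tr}e^{\theta S_{j-1}}
\ \le\ e^{(e^\theta-1)/\nu^2}\ \mathbb E\operatorname{tr}e^{\theta S_{j-1}} .
$$
Iterating from $S_0=0$ and multiplying by $e^{-\theta\mu}$ gives
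$$
\mathbb E\operatorname{tr}e^{\theta Z}\ \le\ k\,e^{\mu(e^\theta-1-\theta)}\qquad\text{for all }\theta\in\mathbb R. \tag{4}
$$
For $|\theta|\le1$, the exponential series shows that $e^\theta-1-\theta\le(e-2)\theta^2\le\frac34\theta^2$.

Take $\theta=2\delta/3$. If (2) fails, then $\operatorname{tr}e^{\theta Z}+\operatorname{tr}e^{-\theta Z}\ge e^{\theta\delta\mu}$. By Markov's inequality and (4) at $\pm\theta$, this event has probability at most
$$
2k\,\exp\Big(\tfrac34\mu\theta^2-\theta\delta\mu\Big)=2k\,\exp\Big(-\frac{\delta^2m}{3\nu^2}\Big),
$$
which is at most $\epsilon$ by (1). ∎

## Appendix B - Proof of Theorem 2.4

The reduction to independent samples is due to Hoeffding [14], and to Gross and Nesme [15] for matrices. The form of the coupling used here also appears in [16, Lemma 23].

Keep the notation of Appendix A, with $p$ uniform. After drawing $\omega_1,\dots,\omega_m$ independently, choose $T$ uniformly among the sets of $m$ nodes that contain all of them. The joint law is invariant under permutations of the nodes. Hence $T$ is a uniformly random set of $m$ nodes and, given $T$, each $\omega_j$ is uniform on $T$. It follows that
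$$
S_T:=\frac n{\nu^2}\sum_{i\in T}U_k^\top\boldsymbol\delta_i\boldsymbol\delta_i^\top U_k=\mathbb E[S_m\mid T].
$$
For each $T$, fix an orthonormal eigenbasis $z_1,\dots,z_k$ of $S_T$. Apply the scalar Jensen inequality twice, first to the conditional expectation and then to the spectral decomposition of $S_m$:
$$
\operatorname{tr}e^{\theta S_T}
=\sum_{l=1}^k e^{\theta z_l^\top S_Tz_l}
\ \le\ \mathbb E\Big[\sum_{l=1}^k e^{\theta z_l^\top S_mz_l}\,\Big|\,T\Big]
\ \le\ \mathbb E\Big[\sum_{l=1}^k z_l^\top e^{\theta S_m}z_l\,\Big|\,T\Big]
=\mathbb E\big[\operatorname{tr}e^{\theta S_m}\mid T\big].
$$
So (4) also holds for $Z=S_T-\mu I$, and the end of Appendix A applies unchanged. ∎
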